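# Best Interpolation in a Strip: Solution in Polynomial Time for Every Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding the interpolant with least $L^2$ norm of the $k$th derivative that lies between two piecewise polynomial boundaries of arbitrary degree. Its solution may have infinitely many knots. Suppose that $k$ is fixed, the data are rational, and some interpolant lies strictly inside the strip. We prove that a feasible spline within $2^{-N}$ of the solution in the norm of $W^{k,2}$ can then be computed in time polynomial in $N$ and in the bit length of the data. Nothing is assumed about the contact set. The result extends to curves in moving polyhedra of fixed dimension, provided that the normals of the facets are piecewise constant integer vectors written in unary. The algorithm solves a convex quadratic program on a mesh, doubles a weight where the constraints are violated, and redistributes the mesh according to this weight. An error estimate for arbitrary continuous boundaries is also obtained.

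**Keywords:** constrained best approximation, splines, state constraints, convex programming, computational complexity

## 1. Introduction

By a theorem of Holladay [14], the interpolant of finitely many points whose second derivative has least $L^2$ norm is a cubic spline, and one linear system determines it. Computation is harder when the graph must stay in a strip:

$$\|f^{(k)}\|_{L^2}\to\min,\qquad f(t_j)=y_j,\qquad e(t)\le f(t)\le d(t)\ \text{ for } t\in[0,1]. \tag{1}$$

The solution now has additional knots, at unknown places, where it meets the boundaries.

For $k=2$ and boundaries that are linear between the $t_j$, Dontchev [10] bounded the number of these knots. Dontchev and Kolmanovsky [12] listed their possible configurations and used the list to reduce (1) to a finite-dimensional convex problem. For general boundaries they proved the convergence of an approximation scheme, without a rate, and left open how to make a computational procedure of it.

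In general there is no finite list of configurations. Take $k=3$ and $e(t)=-t^6/720$, and prescribe $f,f',f''$ at both ends. The substitution $s=f-e$ leads to the minimization of $\int(s+\frac12(s''')^2)$ over $s\ge0$. In problems of this kind Robbins [18] found solutions with infinitely many isolated touching points. We show that $N$ digits of the solution can nevertheless be computed in polynomial time.

We work with a more general problem, which includes minimum acceleration, jerk and snap trajectories in polyhedral corridors with prescribed passage times (cf. [16]). Let $0=t_1<\dots<t_n=1$, and call the intervals $[t_j,t_{j+1}]$ *pieces*. We seek $f\in W^{k,2}([0,1];\mathbf R^m)$ such that

$$\begin{aligned}&\|f^{(k)}\|_{L^2}\to\min,\\ &f^{(l)}(t_j)=y_{jl},\qquad 0\le l<k_j,\quad j=1,\dots,n,\\ &a_i(t)\cdot f(t)\ge e_i(t),\qquad t\in[0,1],\quad i=1,\dots,r.\end{aligned}\tag{2}$$

Here $0\le k_j\le k$ and $\sum_j k_j\ge k$. If $k_j=0$, then $t_j$ is only a breakpoint. On each piece the *normals* $a_i$ are constant nonzero integer vectors and the $e_i$ are polynomials. At $t_j$ the constraints of both adjacent pieces apply. The functions $a_i\cdot f-e_i$ are the *slacks* of $f$. As in [10, 12], we assume the interiority condition:

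$$\text{some interpolant }\psi\in W^{k,2}\text{ has positive slacks on every closed piece.}\tag{3}$$

Then (2) has a unique solution $f^*$.

All data are rational. The *size* $L$ of the problem is the total binary length of the $t_j$, the $y_{jl}$ and all coefficients of the $e_i$ (zeros included), plus the total unary length of the entries of the normals. For problem (1) the normals are $\pm1$, so $L$ is the usual bit length. We use the norm $\|f\|_{W^{k,2}}=\sum_{l\le k}\|f^{(l)}\|_{L^2}$.

**Theorem 1.1.** *For all $k,m\ge1$ there are a constant $C$ and a deterministic algorithm with the following property. Given an integer $N\ge1$ and a problem (2) of size $L$ satisfying (3), the algorithm computes, in at most $(L+N)^C$ bit operations, a $C^{k-1}$ piecewise polynomial $f$ with rational knots and coefficients such that $f$ satisfies all constraints of (2) exactly and*

$$\|f-f^*\|_{W^{k,2}}\le2^{-N}.$$

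The number of pieces, the number of constraints and the degrees of the boundaries are all part of the input. The strip may be exponentially thin, and the contacts may be degenerate.

In Section 2 we relax the inequalities to finitely many moment conditions on each cell of a mesh. Section 3 contains the main estimate: on any mesh, the relaxed solution consists, up to a small error, of few polynomial arcs and few exceptional cells. In Section 4 this estimate is used to find a good mesh. Section 5 treats continuous boundaries and completes the proof of Theorem 1.1.

Cubic splines with obstacles were also characterized by Opfer and Oberle [17] and by Andersson and Elfving [1]; the latter proposed a Newton-type method. Error estimates for discretized state constrained problems, such as [11], give a power of the mesh size, and hence bounds on the work that are exponential in $N$. High-accuracy methods such as [7, 19] place knots at the junction times and so rely on identifying a finite junction structure. For exchange methods in related problems, eventual linear convergence is known under nondegeneracy assumptions [13]. We know of no earlier polynomial bound for (1) that covers boundaries of arbitrary degree or infinite contact sets.

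Several ingredients are borrowed. Weak imposition of an obstacle is standard in mixed methods [5], and mesh equidistribution goes back to de Boor [3]. The doubling of weights and the accompanying count come from Clarkson [8] and Brönnimann and Goodrich [6]. Their arguments need a bounded dimension, which is absent here and is replaced by Theorem 3.1. The proof of that theorem uses Widman's hole-filling device [20] and is related to the exponential decay of fundamental splines [4].

## 2. A relaxed problem

The letter $C$ denotes constants depending only on $k$ and $m$, and $X\lesssim Y$ means $X\le L^CY$. Let $M$ be the largest degree of the $e_i$, or $1$ if they are all constant. We have $n,r,M,|a_i|\le L$ and $L\ge2$. Put

$$\mathcal D=(-1)^k\,d^{2k}/dt^{2k}.$$

Two elementary inequalities will be used often. If a scalar function $v$ has $k$ zeros, counted with multiplicity, in an interval $W$, then Rolle's theorem gives

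$$\max_W|v^{(l)}|\le|W|^{k-l-1/2}\|v^{(k)}\|_{L^2(W)},\qquad 0\le l<k. \tag{4}$$

This applies, in particular, to the components of the difference of two interpolants.

Next, call a nonempty set $H$ of indices a *basis* if the normals $a_i$, $i\in H$, are linearly independent, and let $V_H$ be their span. Their Gram matrix is integer and nonsingular, so the entries of its inverse are $\lesssim1$. Hence

$$|x|\lesssim\max_{i\in H}|a_i\cdot x|,\qquad x\in V_H, \tag{5}$$

and the coefficients of $x$ in this basis are $\lesssim|x|$.

**Lemma 2.1.** *There is an integer $b=L^C\ge L$ such that the following holds with $B=2^b$. Every piece has length at least $1/B$, and $|e_i^{(l)}|\le B$ for $l\le2k$. The function $\psi$ in (3) can be chosen with slacks at least $1/B$ and with $|\psi^{(l)}|\le B$ for $l\le k$.*

**Proof:** Only the assertion about $\psi$ needs an argument. We first find $\alpha=2^{-L^C}$ and, for every $t$, a point $x(t)$ of norm at most $2^{L^C}$ whose slacks at $t$ are at least $\alpha$.

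At an interpolation point take $x(t_j)=y_{j0}$. Its slacks are positive rationals of bit length $\lesssim1$. At any other point, by the Farkas lemma, the system $a_i\cdot x\ge e_i(t)+\alpha$ is solvable if

$$-\sum_i\lambda_ie_i(t)\ge\alpha\sum_i\lambda_i$$

for all extreme rays $\lambda$ of the cone $\{\lambda\ge0:\sum\lambda_ia_i=0\}$. At a breakpoint the system includes the constraints of both pieces. The rays are generated by integer vectors with entries $\lesssim1$.

By (3), the left side is a positive rational at a breakpoint, and is otherwise given by a polynomial that is positive on the closed piece. The minimum of this polynomial is attained at an end point or at a zero of its derivative. It is therefore a nonzero root of an integer polynomial of bit length $\lesssim1$ (a resultant, in the second case), and so is at least $2^{-L^C}$. This gives $\alpha$. Take for $x(t)$ a vertex of the solution set intersected with the span of the normals. Its norm is bounded by (5).

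Now divide every piece into $2^p$ equal parts. To each division point $\tau$ assign the constant $x(\tau)$ or, at an interpolation point, the Taylor polynomial of the prescribed data. Between neighboring division points let $\psi$ be a convex combination of the two assigned functions, formed with a rescaled fixed smooth step function that is constant near the ends. For a suitable $p=L^C$ both functions have slacks at least $\alpha/2$ on that interval, and hence so does $\psi$. Its derivatives up to order $k$ are at most $2^{L^C}$. $\square$

For $T=[\alpha,\beta]$ let $\mathcal C(T)$ be the convex cone generated by the Bernstein polynomials $(t-\alpha)^l(\beta-t)^{M-l}$, $0\le l\le M$. The following facts are classical.

**Lemma 2.2.** *(a) If $T'\subset T$, then $\mathcal C(T)\subset\mathcal C(T')$.*

*(b) A polynomial of degree at most $M$ belongs to $\mathcal C(T)$ if it is positive on $T$ and has no zero in the closed disc with diameter $T$.*

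**Proof:** An affine function that is nonnegative on $[\alpha,\beta]$ is a nonnegative combination of $t-\alpha$ and $\beta-t$. This gives (a), and in (b) it handles the real linear factors and the constant $1$, which is used to raise the degree. For a pair of complex zeros $z,\bar z$,

$$(\beta-\alpha)^2|t-z|^2=|\alpha-z|^2(\beta-t)^2+2\operatorname{Re}\big[(\alpha-z)(\beta-\bar z)\big](t-\alpha)(\beta-t)+|\beta-z|^2(t-\alpha)^2.$$

The middle coefficient is positive when $z$ lies outside the disc. $\square$

A *mesh* is a division of $[0,1]$ into finitely many closed intervals, its *cells*, each contained in a piece. The relaxed problem on a mesh is

$$\begin{aligned}&\|f^{(k)}\|_{L^2}\to\min\ \text{ over all interpolants } f \text{ such that}\\ &\int_Tg\,(a_i\cdot f-e_i)\,dt\ge0\quad\text{for all cells }T,\ \ g\in\mathcal C(T),\ \ i=1,\dots,r.\end{aligned}\tag{6}$$

It has $r(M+1)$ linear inequalities per cell. Every function feasible for (2) is feasible for (6). Let $f$ be the unique solution of (6), and let $s_i$ be its slacks.

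By the multiplier rule for finitely many linear constraints, there are functions $\mu_i$ such that, for every cell $T$,

$$\mu_i|_T\in\mathcal C(T),\qquad\int_T\mu_is_i\,dt=0, \tag{7}$$

and

$$\int_0^1f^{(k)}\cdot v^{(k)}\,dt=\int_0^1\sum_i\mu_i\,a_i\cdot v\,dt \tag{8}$$

whenever $v$ is a difference of two interpolants. Thus $\mathcal Df=\sum\mu_ia_i$ on each piece. In particular, $f$ is of class $W^{2k,\infty}$ on each piece and is a polynomial of degree at most $M+2k$ on each cell.

Comparison with $\psi$, and (8) with $v=\psi-f$, give

$$\|f^{(k)}\|_{L^2}\le B,\qquad\int_0^1\sum_i\mu_i\,dt\le B^3. \tag{9}$$

By (4), $\|f'\|_{L^2}\le3B$. Since $1\in\mathcal C(T)$, each $s_i$ is nonnegative somewhere in each cell. Therefore

$$s_i\ge-4B^2|T|^{1/2}\quad\text{on }T. \tag{10}$$

## 3. A characterization of the relaxed solution

A *segment* is a union of consecutive cells within one piece. The constraint $i$ is *touched* in a segment if $s_i$ has a zero there. If it is not touched, then $s_i>0$ there, and $\mu_i=0$ by (7).

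A segment $Q$ is *$\varepsilon$-quiet* if there are $g_1,\dots,g_r\in\mathcal C(Q)$ such that, on every cell of $Q$ and for all $i$,

$$\Big|\mathcal Df-\sum_ig_ia_i\Big|\le\varepsilon,\qquad s_i\ge-\varepsilon,\qquad|g_is_i|\le\varepsilon. \tag{11}$$

In other words, on $Q$ the function $f$ almost satisfies the optimality conditions of (2), with a single polynomial for each multiplier. By Lemma 2.2(a), a subsegment of a quiet segment is quiet.

**Theorem 3.1.** *There is an integer $C_0$, depending only on $k$ and $m$, with the following property. Assume (3), let $q\ge b$, and let all cells of the mesh have length at least $2^{-q}$. Then $[0,1]$ can be divided into at most $q^{C_0}$ segments, each of which is a single cell or is $2^{-q}$-quiet for the solution of (6).*

The mesh may have exponentially many cells. The idea of the proof is to compare $f$ with a moving vertex of the polyhedron. Between repeated contacts the energy of the difference decays geometrically, so that a long sequence of contacts has a quiet middle part. We need four lemmas.

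**Lemma 3.1.** *Let $Z\subset\mathbf C$ be finite and $0<\theta\le1$. Every segment can be divided into at most $C(\#Z+1)q/\theta$ segments $J$, each of which is a single cell or satisfies $|J|\le\theta\operatorname{dist}(J,Z)$.*

**Proof:** For each $z\in Z$ consider the points $\operatorname{Re}z$ and $\operatorname{Re}z\pm2^{-q}(1+\theta)^l$, $l\ge0$. At most $Cq/\theta$ of them lie in $[0,1]$. Separate off every cell containing one of these points. Each remaining maximal segment $J$ has length at least $2^{-q}$. Hence, for each $z$, it lies between two consecutive points whose distances from $\operatorname{Re}z$ have ratio $1+\theta$. This gives $|J|\le\theta\operatorname{dist}(J,z)$. $\square$

Fix a piece. For a basis $H$ define the polynomial curves $X_H$ and $G_H$ in $V_H$ by

$$a_i\cdot X_H=e_i\quad(i\in H),\qquad G_H=\mathcal DX_H.$$

For a set $I$ of indices and $G\in\mathbf R^m$, let $\rho(G,I)$ be the $\ell^1$ distance from $G$ to the cone generated by $a_i$, $i\in I$. By duality,

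$$\rho(G,I)=\max\{\xi\cdot G:\ |\xi|_\infty\le1,\ a_i\cdot\xi\le0\text{ for }i\in I\}. \tag{12}$$

Let $\Xi$ be the set of vertices of the polytopes in (12), for all $I$. Each vertex is determined by $m$ of $r+2m$ hyperplanes. Thus $\#\Xi\lesssim1$, and the coordinates of each vertex have a common denominator $\lesssim1$. By Cramer's rule there is a number $1\le\Lambda\lesssim1$ with this property: if an element of $\Xi$ is a combination of linearly independent elements of $\Xi$, then the absolute values of the coefficients sum to at most $\Lambda$.

Let $\mathcal P$ consist of the following scalar polynomials:

- $a_i\cdot X_H-e_i$ and $\xi\cdot G_H$;
- the components of $X_{H'}-X_H$ and of $G_H-\Pi G_H$;
- the coefficients of $\Pi G_H$ in the basis $H'$.

Here $i$ is arbitrary, $\xi\in\Xi$, the bases $H,H'$ have the same span, and $\Pi$ is the orthogonal projector onto a subspace of $V_H$ spanned by normals, possibly $\{0\}$. These polynomials have degree at most $M$, and $\#\mathcal P\lesssim1$ because $m$ is fixed. Let $Z$ be the set of complex zeros of the nonzero members of $\mathcal P$.

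A number $\theta=L^{-C}$ will be chosen in Lemma 3.4. Until then, implied constants do not depend on it. By Lemma 3.1 it is enough to prove the theorem for a segment $J_0$ with

$$M|J_0|\le\theta\operatorname{dist}(J_0,Z).$$

Fix such a segment and a point $t_0\in J_0$. Every $\varphi\in\mathcal P$ has constant sign on $J_0$, and differentiation of its factorization gives

$$|\varphi^{(l)}(t)|\le(\theta/|J_0|)^l|\varphi(t)|,\qquad|\varphi(t)|\le3|\varphi(t')|,\qquad t,t'\in J_0. \tag{13}$$

If $\varphi(t_0)\ge0$, then $\varphi\in\mathcal C(J_0)$ by Lemma 2.2(b).

Let $I\ne\emptyset$ be a set of indices whose normals span $V$. A *label* of $I$ is a pair $(H,S)$ such that $H\subset S\subset I$, $H$ is a basis of $V$, $\#S\le2m$, and

$$\rho(G_H(t_0),S)\le\Lambda\,\rho(G_H(t_0),I). \tag{14}$$

The number of labels is $\lesssim1$, and by Carathéodory's theorem there is at least one. A subset of $I$ is *poor* in $I$ if it does not contain the set $S$ of any label of $I$. The *depth* of $I$ is the largest $\nu$ for which there is a chain $I=I_0\supset I_1\supset\dots\supset I_\nu$ with each set poor in the preceding one. The empty set has depth $0$.

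**Lemma 3.2.** *Every set has depth at most $m(m+1)$.*

**Proof:** Along a chain the dimension of the span drops at most $m$ times. It suffices to show that $j\le m$ for a chain $I_0\supset\dots\supset I_j$ with constant nonzero span.

Choose a basis $H\subset I_j$ of this span and put $G=G_H(t_0)$. By Carathéodory's theorem, for each $l$ there is a set $S$ with $H\subset S\subset I_l$, $\#S\le2m$ and $\rho(G,S)=\rho(G,I_l)$. Since $I_l$ is poor in $I_{l-1}$,

$$\rho(G,I_l)>\Lambda\,\rho(G,I_{l-1}),\qquad l=1,\dots,j.$$

Write $\rho(G,I_l)=\xi_l\cdot G$ with $\xi_l\in\Xi$. For $l\ge1$ these numbers are positive and increasing. If $\xi_1,\dots,\xi_{l-1}$ were independent and $\xi_l$ were in their span, the choice of $\Lambda$ would give $\xi_l\cdot G\le\Lambda\,\xi_{l-1}\cdot G$, a contradiction. Hence $\xi_1,\dots,\xi_j$ are independent. $\square$

The next lemma supplies a comparison curve for each label.

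**Lemma 3.3.** *Let $(H,S)$ be a label of $I$, and put $\gamma_H=\rho(G_H(t_0),I)$. Let $S'$ consist of $S$ and all $i\in I$ with $a_i\cdot X_H(t_0)<e_i(t_0)$, and put*

$$\sigma=\max_{i\in S'}|a_i\cdot X_H(t_0)-e_i(t_0)|.$$

*There are a polynomial curve $P$ in $V$ of degree at most $M$ and polynomials $g_i\in\mathcal C(J_0)$, $i\in I$, such that on $J_0$*

$$a_i\cdot P\ge e_i,\qquad g_i\,(a_i\cdot P-e_i)=0,\qquad|P^{(k)}|+g_i\lesssim B\qquad(i\in I), \tag{15}$$

$$\Big|G_H-\sum_{i\in I}g_ia_i\Big|\lesssim\gamma_H,\qquad|(P-X_H)^{(l)}|\lesssim(\theta/|J_0|)^l\sigma\qquad(0\le l\le2k). \tag{16}$$

**Proof:** Let $G^+$ be the Euclidean projection of $G_H(t_0)$ onto the cone generated by $a_i$, $i\in S$. Then $G^+=\Pi G_H(t_0)$, where $\Pi$ projects onto the span of those $a_i$, $i\in S$, that are orthogonal to $G_H(t_0)-G^+$. By (14), $|G_H(t_0)-G^+|\le\Lambda\gamma_H$.

For $\varepsilon>0$ consider the linear program

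$$\Big(G^++\varepsilon\sum_{i\in H}a_i\Big)\cdot x\to\min,\qquad x\in V,\qquad a_i\cdot x\ge e_i(t_0)\quad(i\in I). \tag{17}$$

It is feasible by (3), and its objective vector lies in the cone of the normals. It therefore has a basis that is both primal and dual feasible. One such basis $H'$ serves for a sequence $\varepsilon\to0$. Then $X_{H'}(t_0)$ is feasible for (17), and $G^+$ has nonnegative coefficients in the basis $H'$.

We use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [9]. Suppose that two solvable linear programs in $m$ variables, in inequality form, have the same objective and the same integer matrix, whose subdeterminants are at most $\Delta$ in absolute value. If their right sides differ by at most $\sigma$ in the maximum norm, then every solution of one is within $m\Delta\sigma$, in that norm, of a solution of the other.

Replace $e_i(t_0)$ in (17) by $a_i\cdot X_H(t_0)$ for $i\in S'$. The point $X_H(t_0)$ is feasible for the new program, and all constraints in $S$ are active at it. Since $\varepsilon>0$, it is the only solution in $V$. Applying the sensitivity theorem in $\mathbf R^m$ and projecting onto $V$, we obtain

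$$|X_{H'}(t_0)-X_H(t_0)|\lesssim\sigma.$$

Put $P=X_{H'}$. Define $g_i$ by $\Pi G_H=\sum_{i\in H'}g_ia_i$, with $g_i=0$ for $i\notin H'$. The signs and estimates found at $t_0$ extend to $J_0$ by the definition of $\mathcal P$ and (13). The bounds by $B$ follow from (5) and Lemma 2.1. $\square$

Let $f_V$ be the orthogonal projection of $f$ onto $V$. With each label we associate

$$w=f_V-P,\qquad R=\mathcal DP-\sum_{i\in I}g_ia_i,\qquad F=\sum_{j=0}^{k-1}(-1)^j\,w^{(k+j)}\cdot w^{(k-1-j)}.$$

The function $F$ is absolutely continuous on $J_0$, and its derivative telescopes:

$$F'=|w^{(k)}|^2-w\cdot\mathcal Dw. \tag{18}$$

A segment is *full* for the label $(H,S)$ if every $s_i$, $i\in S$, has $k$ distinct zeros in it.

**Lemma 3.4.** *One can choose $\theta=L^{-C}$ so that the following holds. Let $J\subset J_0$ be a segment, and let $I\ne\emptyset$ be the set of constraints touched in $J$. Then $J$ can be divided into $\lesssim q$ single cells and segments $J'$ with this property. If $W=[\alpha,\beta]\subset J'$ is full for a label of $I$, and $\ell=|W|$, $U=\|w^{(k)}\|_{L^2(W)}$, then*

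$$|w^{(l)}|\lesssim\ell^{\,k-l-1/2}U\quad(l<k),\qquad|R|\lesssim\ell^{-k-1/2}U\qquad\text{on }W, \tag{19}$$

$$F(\beta)-F(\alpha)\ge U^2/2. \tag{20}$$

**Proof:** On $J$ we have $\mathcal Df=\mathcal Df_V=\sum_{i\in I}\mu_ia_i$. For each basis $H\subset I$ of $V$, choose $\xi\in\Xi$ attaining the maximum $\gamma_H$ in (12), and put

$$z=f_V-X_H,\qquad v=\xi\cdot z.$$

Since $a_i\cdot\xi\le0$ for $i\in I$, (13) gives $\mathcal Dv\le-\xi\cdot G_H\le-\gamma_H/3$ on $J$.

Suppose $\gamma_H>0$. Then $v^{(2k-j)}$ has at most $j$ zeros in $J$. Let $Z_H$ consist of the ends of $J$ and the zeros of $v^{(k)},\dots,v^{(2k-1)}$. Between consecutive points of $Z_H$ all these derivatives are monotone and of constant sign. Integrating each time from the side on which the absolute value is smaller, we get by induction

$$|v^{(2k-j)}(t)|\ge\frac{\gamma_H}{3\,j!}\operatorname{dist}(t,Z_H)^j,\qquad j=1,\dots,k.$$

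Apply Lemma 3.1 to the union of the sets $Z_H$. On each resulting segment $J'$ other than a single cell,

$$\gamma_H\le3\,k!\,(\theta/|J'|)^k|v^{(k)}(t)|,\qquad t\in J'. \tag{21}$$

This also holds if $\gamma_H=0$.

Let $W\subset J'$ be full for $(H,S)$, and put $U_0=\|z^{(k)}\|_{L^2(W)}$. Since $a_i\cdot z=s_i$ for $i\in H$, inequalities (4) and (5) give

$$|z^{(l)}|\lesssim\ell^{\,k-l-1/2}U_0\quad\text{on }W,\qquad l<k.$$

For $i\in I$ we have $s_i=(a_i\cdot X_H-e_i)+a_i\cdot z$. This function is nonnegative somewhere in $W$, and it vanishes somewhere in $W$ if $i\in S$. By (13), it follows that $\sigma\lesssim\ell^{\,k-1/2}U_0$. Hence, by (16), the curve $Y=P-X_H$ satisfies

$$|Y^{(l)}|\lesssim\theta^l\ell^{\,k-l-1/2}U_0,\qquad0\le l\le2k.$$

For a sufficiently small $\theta=L^{-C}$ we have $\|Y^{(k)}\|_{L^2(W)}\le U_0/2$. As $w=z-Y$, this gives $U_0\le2U$ and the first estimate in (19).

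Taking $L^2(W)$ norms in (21) yields $\gamma_H\lesssim\theta^k\ell^{-k-1/2}U_0$. Since $R=(G_H-\sum g_ia_i)+\mathcal DY$, we obtain

$$|R|\lesssim\theta\,\ell^{-k-1/2}U.$$

This proves the rest of (19) and shows that $\int_W|R||w|\lesssim\theta U^2$. We fix $\theta=L^{-C}$ so small that this integral is at most $U^2/2$.

Finally, $\mathcal Dw=\sum_{i\in I}(\mu_i-g_i)a_i-R$. On each cell $T\subset W$, relations (6), (7) and (15) give

$$\int_T(\mu_i-g_i)\,a_i\cdot w\,dt=-\int_T\mu_i\,(a_i\cdot P-e_i)\,dt-\int_Tg_is_i\,dt\le0.$$

Therefore $\int_Ww\cdot\mathcal Dw\le U^2/2$, and (20) follows from (18). $\square$

**Proof of Theorem 3.1:** It is enough to cover $J_0$ by $q^C$ cells and quiet segments, since overlaps can be removed from left to right.

We prove the following by induction on $\nu$: there is a constant $C_\nu$ such that, for every $q$ allowed in the theorem, a segment $J\subset J_0$ whose set $I$ of touched constraints has depth at most $\nu$ is covered by $q^{C_\nu}$ cells and $2^{-q}$-quiet segments. By Lemma 3.2 this suffices.

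If $I=\emptyset$, then $\mathcal Df=0$ and all slacks are positive, so $J$ is quiet with $g_i=0$. This settles $\nu=0$. Let $I\ne\emptyset$, and consider one of the segments $J'$ from Lemma 3.4. We use the induction hypothesis with an integer $p\ge q$ in place of $q$. This integer is chosen at the end, and the constants below do not depend on it.

*Step 1: Runs and blocks.* Scan the cells of $J'$ from left to right. Close a *run* as soon as the constraints touched in it include the set $S$ of some label of $I$, assign one such label to the run, and start a new run. When the last cell of a run is removed, the set of constraints touched in the rest is poor in $I$. The same is true of the final unfinished run. By induction, every run is covered by $p^C$ cells and $2^{-p}$-quiet segments.

Let $n_I$ be the number of labels. Group the finished runs into *blocks* of $2kn_I$ consecutive runs. In each block some label occurs at least $2k$ times; assign it to the block. A point belongs to at most two runs, so the block is full for this label. Each block, and also the part of $J'$ after the last block, is covered by $p^C$ cells and $2^{-p}$-quiet segments.

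*Step 2: A bound for $F$.* Let $W$ be a block. Take $w$ and $F$ for its label, and let $\ell,U$ be as in Lemma 3.4. The longest member $Q\subset W$ of its cover has length at least $\ell/p^C$.

On $Q$, the function $w^{(2k)}$ is within $2^{-p}$ of a polynomial of degree at most $M$. For a quiet segment this follows from (11), and for a cell there is no error. Integrating $k$ times, we find a polynomial $\varphi$ of degree at most $M+k$ with

$$|w^{(k+j)}-\varphi^{(j)}|\le2^{-p}\quad\text{on }Q,\qquad0\le j<k.$$

The inequalities of Markov and Nikolskii give, for every polynomial of this degree and every interval $Q$,

$$\max_Q|\varphi^{(j)}|\lesssim|Q|^{-j-1/2}\|\varphi\|_{L^2(Q)},\qquad0\le j\le k. \tag{22}$$

Hence $|w^{(k+j)}|\le p^C\ell^{-j-1/2}(U+2^{-p})$ on $Q$ for $j<k$. Combining this with (19), we see that $W$ contains a mesh point $\tau$, namely an end of $Q$, at which

$$|F(\tau)|\le A\,(U^2+4^{-p}),\qquad A=p^C. \tag{23}$$

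*Step 3: Decay.* Fix a label. Let $W_1,\dots,W_h$ be the blocks carrying it, from left to right, and let $\tau_j\in W_j$ be the points from (23). For $2j\le h+1$, let $Q_j$ be the convex hull of $W_j\cup W_{h+1-j}$, and put $E_j=\|w^{(k)}\|^2_{L^2(Q_j)}$.

If $2j<h$, the segment $[\tau_j,\tau_{h+1-j}]$ contains $Q_{j+1}$ and is therefore full. By (20) and (23),

$$E_{j+1}\le2A\,\big(E_j-E_{j+1}+2\cdot4^{-p}\big).$$

Iteration gives

$$E_{j+1}\le\Big(\frac{2A}{2A+1}\Big)^jE_1+4A\cdot4^{-p}.$$

By (9) and (15), $E_1\lesssim B^2\le4^p$. Consequently there is an integer $j_0=p^C$ such that either $h\le2j_0$, or the full segment $Q^*=Q_{j_0+1}$ satisfies

$$\|w^{(k)}\|_{L^2(Q^*)}\le p^C2^{-p}. \tag{24}$$

*Step 4: The segment $Q^*$ is quiet.* Use the $g_i$ of Lemma 3.3, with $g_i=0$ for $i\notin I$. For $i\notin I$ we have $s_i>0$. By (15) and the definition of $R$,

$$\mathcal Df-\sum_ig_ia_i=\mathcal Dw+R,\qquad s_i\ge a_i\cdot w,\qquad g_is_i=g_i\,a_i\cdot w\qquad(i\in I).$$

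Estimate $w$ and $R$ by (19), and estimate $\mathcal Dw$ by (22) on each cell. All cells have length at least $2^{-q}$, and $g_i\lesssim2^q$. Together with (24), this proves (11) on $Q^*$ with

$$\varepsilon=p^C\,2^{(k+1)q-p}.$$

Choose $p=cq$, with $c$ depending only on $k$ and $m$, so that $\varepsilon\le2^{-q}$.

Thus $J'$ is covered by at most $n_I$ quiet segments $Q^*$, at most $2j_0n_I$ blocks, and the part after the last block. By Step 1 this makes $q^C$ cells and $2^{-q}$-quiet segments in all. Summing over the segments $J'$ completes the induction. $\square$

## 4. Reduction to convex quadratic programming

Given $N\ge1$, put

$$\eta=2^{-2N}B^{-8},\qquad q=4N+23b,\qquad K=q^{C_0}.$$

Divide every piece into $2^{q-b}$ equal intervals, called *atoms*. There are at most $2^q$ atoms, and their lengths lie between $2^{-q}$ and $2^{b-q}$. They are never listed one by one. Give each atom the weight $1$, and repeat the following steps.

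1. *Choose the mesh.* Let $\Omega$ be the total weight. For $l=1,\dots,4K^2$, select the first atom at which the cumulative weight reaches $l\Omega/(4K^2)$. The mesh points are the $t_j$ and the ends of the selected atoms.
2. *Solve.* Compute the solution $f$ of (6) on this mesh.
3. *Test.* If all slacks of $f$ are at least $-2^{-N}$ everywhere, stop and return $f$.
4. *Reweight.* Mark each cell in which some slack takes a value below $-\eta$. Double the weights of all atoms in the marked cells.

**Theorem 4.1.** *Under assumption (3), the procedure stops after at most $2Kq$ reweightings and uses at most $(L+N)^C$ bit operations. It returns a $C^{k-1}$ piecewise polynomial interpolant $f$, with rational knots and coefficients, such that*

$$a_i\cdot f\ge e_i-2^{-N}\quad(i=1,\dots,r),\qquad\|f^{(k)}\|_{L^2}\le\|(f^*)^{(k)}\|_{L^2}.$$

**Proof:** The two inequalities follow from the stopping test and from the fact that (6) is a relaxation of (2). To count the iterations, we compare the total weight with the weights of a few distinguished atoms.

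By (10), on a cell consisting of one atom every slack is at least $-4B^22^{(b-q)/2}\ge-\eta$. Such a cell is never marked. Every other cell has weight at most $\Omega/(4K^2)$. A marked cell cannot lie in a $2^{-q}$-quiet segment, so by Theorem 3.1 at most $K$ cells are marked. Hence one reweighting multiplies $\Omega$ by at most $1+1/(4K)$.

Let $f^\circ$ be the solution of (6) on the mesh of all atoms, with slacks $s_i^\circ\ge-\eta$ and multipliers $\mu_i^\circ$. This function is used only in the analysis. Theorem 3.1 divides $[0,1]$ into at most $K$ segments, each of which is an atom or is $2^{-q}$-quiet for $f^\circ$. Call the first atom of each of these segments *critical*. We claim that every reweighting doubles the weight of a critical atom.

Suppose that, for the current solution $f$, no marked cell contains a critical atom. Then every marked cell lies in a quiet segment of $f^\circ$. By (8),

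$$\int_0^1(f^\circ)^{(k)}\cdot(f-f^\circ)^{(k)}\,dt=\sum_T\int_T\mathcal Df^\circ\cdot(f-f^\circ)\,dt, \tag{25}$$

where $T$ runs over the cells of the current mesh.

Each $T$ is a union of atoms, so $\int_T\mu_i^\circ s_i^\circ=0$. If $T$ is not marked, its term in (25) is therefore

$$\int_T\sum_i\mu_i^\circ s_i\,dt\ge-\eta\int_T\sum_i\mu_i^\circ\,dt.$$

If $T$ is marked, take the polynomials $g_i$ of the quiet segment containing it. They belong to $\mathcal C(T)$, so $\int_Tg_is_i\ge0$. Also $|f-f^\circ|\le2B$ by (4) and (9). By (11), the term of $T$ is at least

$$\int_T\sum_ig_i(s_i-s_i^\circ)\,dt-2B\eta|T|\ge-(r+2B)\eta|T|.$$

In view of (9), the sum in (25) is at least $-2B^3\eta$.

By Lemma 2.2(a), $f^\circ$ is feasible for the current relaxed problem, so $\|f^{(k)}\|_{L^2}\le\|(f^\circ)^{(k)}\|_{L^2}$. Expanding the square, we get

$$\|(f-f^\circ)^{(k)}\|_{L^2}^2\le4B^3\eta\le2^{-2N}B^{-4}.$$

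Then (4) gives $s_i\ge-\eta-2^{-N}/B\ge-2^{-N}$ for all $i$. The procedure would thus have stopped at Step 3, and the claim follows.

After $\nu$ reweightings, some critical atom has weight at least $2^{\nu/K}$. Therefore

$$2^{\nu/K}\le\Omega\le2^q\Big(1+\frac1{4K}\Big)^\nu\le2^{\,q+\nu/(2K)},$$

and $\nu\le2Kq$.

It remains to bound the cost of an iteration. Each mesh has at most $8K^2+n$ cells, and their ends are rationals of polynomial bit length. The weight of an atom is a power of two not exceeding $2^{2Kq}$, and it is constant on each cell of the common refinement of the previous meshes. Hence the weights can be stored and updated, and Step 1 carried out, in polynomial time.

In Step 2 we may restrict (6) to $C^{k-1}$ functions that are polynomials of degree at most $M+2k$ on the cells, since its solution is of this form. We obtain a convex quadratic program with rational data of polynomial size. By the theorem of Kozlov, Tarasov and Khachiyan [15], an exact rational solution of such a program can be computed in polynomial time. Steps 3 and 4 ask whether rational polynomials in one variable are nonnegative on rational intervals, which is also decidable in polynomial time [2]. $\square$

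**Remark 4.1.** The two inequalities in Theorem 4.1 hold whenever the procedure stops, whatever values of $\eta$, $q$ and $K$ are used. The values above serve only to guarantee termination. One may therefore start with small meshes and enlarge them if necessary.

## 5. Arbitrary continuous constraints

Now let the $e_i$ in (2) be merely continuous on each closed piece, the other data being as before. We approximate them by piecewise polynomials. New breakpoints are added to the $t_j$, with $k_j=0$.

**Theorem 5.1.** *Suppose that an interpolant $\psi\in W^{k,2}$ has slacks at least $\alpha>0$, and let $\delta=2^{-N}<\alpha/3$. Let $\tilde e_i$ be piecewise polynomials with rational breakpoints and coefficients such that $|\tilde e_i-e_i|\le\delta$. Apply the procedure of Section 4 to the boundaries $\tilde e_i+2\delta$. Its running time is polynomial in $N$ and in the size of this approximating problem. Its output $f$ satisfies the original constraints, and*

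$$\|f-f^*\|_{W^{k,2}}\le(k+1)\,\|\psi^{(k)}\|_{L^2}\,(3\delta/\alpha)^{1/2}.$$

**Proof:** The new boundaries lie between $e_i+\delta$ and $e_i+3\delta$. Thus the approximating problem satisfies (3), and Theorem 4.1 applies. Its output violates the new constraints by at most $\delta$, so it satisfies the original ones.

Put $\lambda=3\delta/\alpha$. The function $(1-\lambda)f^*+\lambda\psi$ is feasible for the approximating problem. By Theorem 4.1 and convexity,

$$\|f^{(k)}\|_{L^2}^2\le\|(f^*)^{(k)}\|_{L^2}^2+\lambda\|\psi^{(k)}\|_{L^2}^2.$$

Since $f$ is feasible and $f^*$ is optimal for the original problem, $\int(f^*)^{(k)}\cdot(f-f^*)^{(k)}\ge0$. Hence

$$\|(f-f^*)^{(k)}\|_{L^2}^2\le\|f^{(k)}\|_{L^2}^2-\|(f^*)^{(k)}\|_{L^2}^2\le\lambda\|\psi^{(k)}\|_{L^2}^2.$$

The lower derivatives are estimated by (4). $\square$

**Proof of Theorem 1.1:** Take $\psi$ from Lemma 2.1, $\alpha=1/B$ and $\tilde e_i=e_i$. Apply Theorem 5.1 with $2N+3b+2k+2$ in place of $N$. The output is feasible, the running time is at most $(L+N)^C$, and the error is at most

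$$\sqrt3\,(k+1)\,2^{-k-1}\,2^{-N}\le2^{-N}.\qquad\square$$

**Remark 5.1.** Consider a fixed problem satisfying (3) whose boundaries are analytic on each closed piece. They can be approximated to within $2^{-N}$ by polynomials of degree $O(N)$ with coefficients of $O(N)$ bits. Once these polynomials are supplied, Theorem 5.1 produces a feasible function within $\varepsilon$ of $f^*$ in time polynomial in $\log(1/\varepsilon)$.

**Remark 5.2.** The exponent produced by the proof is large and grows with $k$ and $m$. The procedure has not been tested numerically. The unary encoding of the normals is used in (5) and in the determinant bounds of Section 3, and we do not know whether it can be removed when $m\ge2$. It is no restriction for the strip (1), or for polyhedra whose normals come from a fixed finite set.
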